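\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tod}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Pq}{\mathcal P_q}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{\textbf{Restricted Gaussian estimators based on extrapolated density power divergence and the exact efficiency bound for every number of outliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

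\begin{abstract}
Felipe, Jaenada, Miranda and Pardo (2023) gave the asymptotic distribution of the restricted minimum density power divergence Gaussian estimator, designed for models that specify only a mean vector and a covariance matrix. Their proof covers uncontaminated normal data. We consider populations with $q\ge4$ moments, allow $k_n$ of the $n$ observations to be replaced arbitrarily, and find the best limit law of a regular estimator for every sequence $k_n$. Up to order $n^{(q-4)/(2q-4)}$, the efficiency bound is that of clean data. From there up to order $n^{(q-2)/(2q-2)}$, the covariance structure loses all its information, and the exact bound is that of the model for the mean alone. Beyond this order no regular estimator exists. Both bounds are attained by means of a new restricted estimator, which extrapolates the density power divergence in its tuning parameter. The original estimator cannot play this role: for exponential data, no deterministic tuning sequence gives it a limit law that withstands a single outlier. We also obtain Rao-type tests for composite null hypotheses that are valid without normality.
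\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be a random sample from a law $P$ on $\mathbb R^m$ that is specified only through
\begin{equation}\label{model}
E_P[Y]=\mu(\theta),\qquad \Cov_P[Y]=\Sigma(\theta).
\end{equation}
The parameter lies in a restricted space $\Theta_0=\{\theta\in\Theta: g(\theta)=0_r\}$, where $\Theta\subset\mathbb R^d$ and $0\le r<d$. We write $G=\partial g^T/\partial\theta$. Let $\phi_\theta$ be the normal density with the moments (\ref{model}), and put $\ell(y,\theta)=\log\phi_\theta(y)$ and $u=\nabla\ell$. The symbol $\nabla$ always refers to $\theta$.

Zhang (2019) estimates $\theta$ by maximizing the normal likelihood, whether or not $P$ is normal; see also Gouri\'eroux et al.\ (1984). To gain robustness, Castilla and Zografos (2022) use the density power divergence (DPD) of Basu et al.\ (1998). Their objective function is
\begin{equation}\label{Hn}
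H_n^\tau(\theta)=\frac{1+\tau}{\tau n}\sum_{i=1}^n\phi_\theta(Y_i)^\tau
-\frac{\det(2\pi\Sigma(\theta))^{-\tau/2}}{(1+\tau)^{m/2}}-\frac1\tau,\qquad\tau>0 .
\end{equation}
Its maximizer $\wt\theta^{\tau}$ over $\Theta_0$ is the restricted minimum DPD Gaussian estimator (RMDPDGE) of Felipe et al.\ (2023). The main result of that paper, Theorem 4 in its arXiv version, is
\begin{equation}\label{source}
\sqrt n(\wt\theta^\tau-\theta)\tod\Nor(0,J_\tau^*K_\tau J_\tau^*).
\end{equation}
Here $J_\tau=\int uu^T\phi_\theta^{1+\tau}dy$, $K_\tau$ is the covariance of $\phi_\theta^\tau u$ under $\phi_\theta$, and
\begin{equation}\label{star}
A^*=A^{-1}-A^{-1}G(G^TA^{-1}G)^{-1}G^TA^{-1}.
\end{equation}
The theory is formulated in terms of (\ref{model}) and applied to exponential and Poisson data, but the expectations in its proof are taken under the normal law. For that law, (\ref{source}) agrees with the parametric theory of Basu et al.\ (2018). For exponential data we shall see that $\wt\theta^\tau$ is inconsistent for every $\tau\in(0,1]$. This leaves the question for which the estimator was designed: which limit laws can be achieved in (\ref{model}) when the population need not be normal and the sample contains outliers?

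Several lines of work bear on it. Mart\'in and Mar\'in (2026) show that under elliptical laws the DPD functional changes the scatter matrix by a scalar, and they correct Rao-type tests on correlation matrices. Eguchi and Masuda (2025) allow $\tau\to0$ in contaminated volatility models, whose clean increments are approximately normal. For clean data, the efficiency bound of Chamberlain (1987) is attained by the generalized method of moments of Hansen (1982). Hill (2015) uses negligible trimming in the Gaussian quasi-likelihood, and Kitamura et al.\ (2013) study moment models under Hellinger perturbations of size $n^{-1/2}$. When a fraction $\varepsilon$ of the data is replaced and $q$ moments exist, the minimax contamination error has order $\varepsilon^{1-1/q}$ for a mean (see Oliveira et al., 2025) and $\varepsilon^{1-2/q}$ for a covariance matrix (Abdalla and Zhivotovskiy, 2022). Resende (2024) gives Gaussian approximations for contaminated trimmed means and a necessary condition on $\varepsilon$.

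Equating the two minimax errors to $n^{-1/2}$, with $\varepsilon=k_n/n$, gives $k_n=n^{\gamma_1}$ and $k_n=n^{\gamma_2}$, where
\[
\gamma_j=\frac{q-2j}{2q-2j},\qquad 0\le\gamma_2<\gamma_1<\tfrac12 .
\]
So these exponents are suggested by earlier work. The rates do not say, however, how much information survives when $\mu$ and $\Sigma$ share parameters and the outliers are too many to be ignored. Our main result, Theorem \ref{main}, answers this exactly:
\begin{center}
\begin{tabular}{ll}
\hline
Number of replaced observations & Best asymptotic covariance\\
\hline
$k_n=O(n^{\gamma_2})$ & clean-data bound from $\mu$ and $\Sigma$\\
$k_n=O(n^{\gamma_1})$, but not $O(n^{\gamma_2})$ & clean-data bound from $\mu$ alone\\
$k_n$ not $O(n^{\gamma_1})$ & no regular estimator\\
\hline
\end{tabular}
\end{center}
The boundary orders are included, and the change occurs even at normal populations. The lower bound in the first row is classical. We are not aware of an earlier convolution theorem for the second row.

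In Section 2 we define an RMDPDGE of higher order, prove the counterpart of (\ref{source}) for non-normal contaminated data, and show that the original estimator does not satisfy it. Section 3 contains the efficiency bounds and the estimators that attain them. Section 4 treats Rao-type tests for composite hypotheses, which Felipe et al.\ left for future work, and two univariate models. Conclusions are drawn in Section 5, and the auxiliary propositions are proved in the Appendix.

\section{Restricted minimum density power divergence Gaussian estimators of higher order}

We fix $q\ge4$ and assume the following throughout.
\begin{itemize}
\item[(A1)] $\Theta$ is compact. On an open set containing it, $\mu$ and $\Sigma$ are $C^2$, $g$ is $C^1$, and $\Sigma$ is positive definite.
\item[(A2)] The map $\theta\mapsto(\mu(\theta),\Sigma(\theta))$ is one-to-one on $\Theta_0$.
\item[(A3)] At each $\theta\in\Theta_0$, $G(\theta)$ has rank $r$ and the derivative of $(\mu,\Sigma)$ is one-to-one on the tangent space $\ker G(\theta)^T$.
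\end{itemize}

Put $W(y)=1+|y|^2$, $t_1(y)=y$ and $t_2(y)=(y,\vech yy^T)$, regarded as a column. Let $\eta_j(\theta)$ be the mean of $t_j(Y)$ under (\ref{model}). Let $\Pq$ be the set of laws with finite $q$th moment that satisfy (\ref{model}) for some $\theta=\theta(P)\in\Theta_0$, with the distance $\int W^{q/2}\,d|P-P'|$. Since $\eta_2$ is continuous and one-to-one on the compact set $\Theta_0$, the space $\Pq$ is complete and $\theta(P)$ is continuous. Let $\Pq^\circ$ be the open subset on which $\theta(P)$ is interior to $\Theta$ and $\Cov_P[t_2(Y)]$ is nonsingular. The last condition only excludes laws carried by a quadric.

From now on $P\in\Pq^\circ$ and $\theta_0=\theta(P)$. Functions of $\theta$ written without argument are evaluated at $\theta_0$, and $\Phi$ is the law with density $\phi=\phi_{\theta_0}$. The columns of a matrix $N$ form a basis of $\mathcal T=\ker G^T$. For a symmetric matrix $A$ that is positive definite on $\mathcal T$ we set
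\[
A^*=N(N^TAN)^{-1}N^T,
\]
which agrees with (\ref{star}) when $A$ is positive definite. Finally, let
\[
J=-E_P[\nabla^2\ell(Y,\theta_0)],\qquad K=\Cov_P[u(Y,\theta_0)].
\]
As $\ell$ is quadratic in $y$, $J$ is the Fisher information of the normal model. Writing $\dot\mu_h$ and $\dot\Sigma_h$ for derivatives in the direction $h$, we have
\begin{equation}\label{J}
h^TJh=\dot\mu_h^T\Sigma^{-1}\dot\mu_h+\tfrac12\trace\{(\Sigma^{-1}\dot\Sigma_h)^2\},
\end{equation}
so $J$ is positive definite on $\mathcal T$. The matrix $K$ also involves the third and fourth moments of $P$.

A \emph{$k$-contamination} of $Y_1,\dots,Y_n$ is a sample $X_1,\dots,X_n$ obtained from it by a Markov kernel that alters at most $k$ observations. The positions and values of the outliers may therefore depend on all the data. Every statistic, including (\ref{Hn}), is now computed from the $X_i$, and the upper bound $k$ is known.

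\begin{definition}
Let $L\ge1$ be an integer and $c_j=(-1)^{j-1}\binom Lj$. For $\tau\in(0,1]$, the RMDPDGE of order $L$, denoted by $\wt\theta^{\tau,L}$, is a measurable maximizer over $\Theta_0$ of
\[
H_n^{\tau,L}(\theta)=\sum_{j=1}^L\frac{c_j}{1+j\tau}H_n^{j\tau}(\theta)=:\frac1n\sum_{i=1}^nM_\tau(X_i,\theta).
\]
For $\tau=0$ we take $M_0=\ell$. Given $1\le k<n/2$, let $\wh\tau\in(0,1)$ solve
\begin{equation}\label{tuning}
\sum_{i=1}^n\min\{1,\tau W(X_i)\}^L=2k,
\end{equation}
and write $\wt\theta=\wt\theta^{\wh\tau,L}$.
\end{definition}

The left side of (\ref{tuning}) is continuous and increases strictly from $0$ until it reaches $n$, which is its value at $\tau=1$. Hence $\wh\tau$ exists and is unique. Order one gives the estimator of Felipe et al. In the estimating equations of order $L$, the DPD weight $\phi_\theta^\tau$ becomes
\[
w_\tau(y,\theta)=1-\{1-\phi_\theta(y)^\tau\}^L .
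\]
This weight still vanishes in the tails, but for fixed $y$ it equals $1+O(\tau^L)$.

The combination is a Richardson extrapolation, as in the generalized jackknife of Schucany et al.\ (1971). Other modifications of the DPD weight appear in Roy et al.\ (2019). Equation (\ref{tuning}) adapts the calibration of truncation levels used by Wang et al.\ (2021) and Lee and Valiant (2022).

Three propositions prepare the asymptotic distribution. The first is deterministic, so it applies to a data-driven $\tau$. Put $W_i=W(Y_i)$, $\ell_n(\theta)=n^{-1}\sum_i\ell(Y_i,\theta)$ and
\[
\mathcal E_s(\tau)=\frac1n\sum_{i=1}^nW_i^{s/2}\min(1,\tau W_i)^L+\frac{k}{n\tau^{s/2}},\qquad s=1,2,3,4 .
\]

\begin{proposition}\label{compare}
There is a constant $C$, depending only on $L$ and the model, such that for all $y$, $\theta\in\Theta$, $\tau\in(0,1]$ and $j=0,1,2$,
\begin{equation}\label{pointwise}
|\nabla^jM_\tau|\le C\min(W,1/\tau),\qquad
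|\nabla^j(M_\tau-\ell)|\le CW\min(1,\tau W)^L .
\end{equation}
For every $k$-contamination with $k\ge0$ and every monomial $p$ of degree at most $s$,
\begin{gather*}
|\nabla^jH_n^{\tau,L}(\theta)-\nabla^j\ell_n(\theta)|\le C\mathcal E_2(\tau),\\
\Big|\frac1n\sum_iw_\tau(X_i,\theta)p(X_i)-\frac1n\sum_ip(Y_i)\Big|\le C\mathcal E_s(\tau).
\end{gather*}
\end{proposition}

\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{proposition}\label{tune}
Let $L>q/2$, $P_n\to P$ in $\Pq$ and $1\le k_n=o(n)$. For any $k_n$-contamination of a sample from $P_n$, and with $k=k_n$,
\[
\mathcal E_s(\wh\tau)=o_p\big((k_n/n)^{1-s/q}\big),\qquad s=1,2,3,4 .
\]
\end{proposition}

\begin{proof}
The proof is in Appendix B.
\end{proof}

The third proposition is a form of the Lagrange multiplier argument of Aitchison and Silvey (1958) that needs no preliminary rate of convergence.

\begin{proposition}\label{argmax}
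Let $F_n$ be random $C^2$ functions and $F$ a fixed $C^2$ function with
\[
\sup_\Theta\big(|F_n-F|+|\nabla^2F_n-\nabla^2F|\big)=o_p(1).
\]
Suppose that $\theta_0$ is the only maximizer of $F$ on $\Theta_0$ and that $A=-\nabla^2F(\theta_0)$ is positive definite on $\mathcal T$. If $\check\theta$ maximizes $F_n$ on $\Theta_0$ and $\theta_n\to\theta_0$ in $\Theta_0$, then
\[
\check\theta-\theta_n=\{A^*+o_p(1)\}\nabla F_n(\theta_n).
\]
The same holds if $\Theta$ is replaced by a closed ball in $\Theta$ centred at $\theta_0$.
\end{proposition}

\begin{proof}
The proof is in Appendix C.
\end{proof}

\begin{theorem}\label{normal}
Let $L>q/2$, $P_n\to P$ in $\Pq$, $\theta_n=\theta(P_n)$ and $1\le k_n=o(n)$. For any $k_n$-contamination of a sample from $P_n$,
\begin{equation}\label{expansion}
\wt\theta-\theta_n=J^*\frac1n\sum_{i=1}^nu(Y_i,\theta_n)+o_p\big(n^{-1/2}+(k_n/n)^{1-2/q}\big).
\end{equation}
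In particular, if $k_n=O(n^{\gamma_2})$, then
\[
\sqrt n(\wt\theta-\theta_n)\tod\Nor(0,J^*KJ^*).
\]
\end{theorem}

\begin{proof}
Convergence in $\Pq$ makes $W^{q/2}$ uniformly integrable under the laws $P_n$. Hence the weak law for triangular arrays applies to polynomials in $Y$ of degree at most four, and the Lindeberg theorem applies to those of degree at most two. It follows that $\ell_n$ and its first two derivatives converge in probability, uniformly on $\Theta$, to $F(\theta)=E_P[\ell(Y,\theta)]$ and its derivatives. By Propositions \ref{compare} and \ref{tune}, the same is true of $H_n^{\wh\tau,L}$, and
\begin{equation}\label{score}
\nabla H_n^{\wh\tau,L}(\theta_n)=\frac1n\sum_iu(Y_i,\theta_n)+o_p\big((k_n/n)^{1-2/q}\big).
\end{equation}

Since $\ell$ is quadratic in $y$, we have $F(\theta)=E_\Phi[\ell(Y,\theta)]$. The Kullback--Leibler inequality and (A2) show that $\theta_0$ is its only maximizer on $\Theta_0$. For the same reason $E_{P_n}[u(Y,\theta_n)]=0$, and so $n^{-1/2}\sum_iu(Y_i,\theta_n)\tod\Nor(0,K)$. Proposition \ref{argmax} now gives (\ref{expansion}). The last assertion follows from the identity
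\begin{equation}\label{exponent}
(\gamma_j-1)(1-j/q)=-\tfrac12,\qquad j=1,2,
\end{equation}
taken with $j=2$.
\end{proof}

\begin{remark}
The same argument recovers (\ref{source}) for $P=\Phi$, $L=1$ and fixed $\tau\in(0,1]$, and allows $k_n=o(\sqrt n)$ there. By (\ref{pointwise}), contamination changes $H_n^{\tau,1}$ and its first two derivatives by $O(k_n/n)$. The uniform law of large numbers gives the limit $F=E_\Phi[M_\tau]$, which is a constant minus a positive multiple of the DPD between $\phi$ and $\phi_\theta$. Thus Proposition \ref{argmax} applies with $A=J_\tau$.
\end{remark}

One might hope to obtain Theorem \ref{normal} at order one by letting $\tau$ tend to zero at a suitable rate. This fails, because controlling the bias requires $\tau=O(n^{-1/2})$, and such a $\tau$ does not suppress even one outlier. To state the result, put
\[
\beta(\tau)=\int\frac{\phi^\tau-1}{\tau}\,u\;d(P-\Phi)\quad(0<\tau\le1),\qquad
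\beta(0)=\int\ell\,u\;d(P-\Phi).
\]
The integrands are bounded by $CW^2$, so $\beta$ is continuous on $[0,1]$. For $L=1$ we have $\nabla M_\tau=\phi^\tau u-E_\Phi[\phi^\tau u]$ at $\theta_0$. As $E_P[u]=E_\Phi[u]=0$, this gives $E_P[\nabla M_\tau(Y,\theta_0)]=\tau\beta(\tau)$.

\begin{theorem}\label{orderone}
Suppose that $\dot\Sigma_h\ne0$ for some $h\in\mathcal T$. Let $\tau_n\in[0,1]$ be deterministic, with $\tau_n\to\tau$ and $N^T\beta(\tau)\neq0$. Then there is no law to which $\sqrt n(\wt\theta^{\tau_n,1}-\theta_0)$ converges under every $1$-contamination of a sample from $P$. If $\tau>0$, the estimator is inconsistent even without contamination.

For each $\tau\in[0,1]$, the condition $N^T\beta(\tau)\ne0$ holds for laws in $\Pq^\circ$ with parameter $\theta_0$ that are arbitrarily close to $\Phi$.
\end{theorem}

\begin{proof}
Write $F_n=H_n^{\tau_n,1}$ and $\check\theta=\wt\theta^{\tau_n,1}$. Let $\Pi(\theta)$ be the orthogonal projector on $\ker G(\theta)^T$, which is continuous near $\theta_0$. Consider first clean data, and suppose that $\check\theta$ is consistent. Then $\Pi(\check\theta)\nabla F_n(\check\theta)=0$ with probability tending to one. By (\ref{pointwise}), $\sup_\Theta|\nabla^2F_n|=O_p(1)$ and $\nabla F_n(\theta_0)=\tau_n\beta(\tau_n)+O_p(n^{-1/2})$. Therefore
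\[
\tau_n\{\Pi(\theta_0)\beta(\tau)+o_p(1)\}=O_p\big(n^{-1/2}+|\check\theta-\theta_0|\big).
\]
This is impossible if $\tau>0$. If a common limit law exists, it forces $\tau_n=O(n^{-1/2})$, and we may pass to a subsequence on which $\sqrt n\,\tau_n\to\lambda<\infty$.

Now replace $Y_n$ by $x_n=\mu+n^{1/4}\Sigma^{1/2}z$, where $|z|=1$. Then $\phi(x_n)^{\tau_n}\to e^{-\lambda/2}$ and
\[
n^{-1/2}\nabla M_{\tau_n}(x_n,\theta_0)\to e^{-\lambda/2}a,\qquad
a_i=\tfrac12z^T\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\theta_i}\Sigma^{-1/2}z .
\]
By hypothesis we can choose $z$ with $h^Ta\ne0$, so that $J^*a\ne0$.

The replacement changes $F_n$ and $\nabla^2F_n$ by at most $C\{W(x_n)+W_n\}/n=o_p(1)$. Also $E_P[W\min(1,\tau_nW)]\to0$. By (\ref{pointwise}), Proposition \ref{argmax} therefore applies with $A=J$ to both samples. It shows that the two values of $\sqrt n(\check\theta-\theta_0)$ differ by $e^{-\lambda/2}J^*a+o_p(1)$. No probability law is invariant under a nonzero shift, so the two limits cannot agree.

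For the last assertion write $h^T\beta(\tau)=\int f\,d(P-\Phi)$, where $f$ is $h^T$ times the integrand above. The polynomial $h^Tu$ has degree exactly two. Hence the real-analytic function $f$ is not a polynomial of degree at most two: it has degree four if $\tau=0$, while for $\tau>0$ the function $\phi^\tau h^Tu$ is nonzero and vanishes at infinity. On the unit ball, let $f_\perp$ be the residual of $f$ after $L^2(\Phi)$-projection on the polynomials of degree at most two, and put $f_\perp=0$ outside the ball. For small $\delta>0$, the law $dP=(1+\delta f_\perp)d\Phi$ satisfies (\ref{model}) at $\theta_0$ and has $h^T\beta(\tau)=\delta\int f_\perp^2d\Phi>0$.
\end{proof}

\section{Efficiency bounds under contamination}

We now ask for the best limit law that any estimator can have. We use the notion of regularity of H\'ajek (1970), adapted to contamination. Corollary \ref{baire} will show that the bounds also constrain estimators that have only pointwise limit laws, as in (\ref{source}).

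\begin{definition}
An estimator $T_n$ is $(k_n)$-regular at $P$, with limit law $\Lambda$, if
\[
\sqrt n\{T_n-\theta(P_n)\}\tod\Lambda
\]
for every sequence $P_n\to P$ in $\Pq$ and every $k_n$-contamination of a sample from $P_n$.
\end{definition}

For $j=1,2$ put
\[
D_j=\frac{\partial\eta_j}{\partial\theta^T},\qquad\Omega_j=\Cov_P[t_j(Y)],\qquad
\mathcal I_j=D_j^T\Omega_j^{-1}D_j,\qquad V_j=\mathcal I_j^* .
\]
The matrix $V_2$ is well defined by (A3). The matrix $V_1$ is defined under the condition
\begin{itemize}
\item[(M)] $D_1N$ has full column rank,
\end{itemize}
which says that the mean identifies the restricted parameter to first order.

The efficient estimators are built from $\wt\theta$ and its weights $w_i=w_{\wh\tau}(X_i,\wt\theta)$, with $L>q/2$ and $k=k_n$. Let
\[
\wh t_j=\frac1n\sum_iw_it_j(X_i),\qquad
\wh\Omega_j=\frac1n\sum_iw_it_j(X_i)t_j(X_i)^T-\wh t_j\wh t_j^{\,T},
\]
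where $\wh\Omega_j$ is replaced by the identity if it is not positive definite. Following the optimal weighting of Hansen (1982), let $\wh\theta_j$ minimize
\begin{equation}\label{gmm}
\{\wh t_j-\eta_j(\theta)\}^T\wh\Omega_j^{-1}\{\wh t_j-\eta_j(\theta)\}
\end{equation}
over $\{\theta\in\Theta_0:|\theta-\wt\theta|\le n^{-1/4}\}$.

\begin{theorem}\label{main}
Let $P\in\Pq^\circ$, and let $(k_n)$ be any sequence of positive integers.
\begin{itemize}
\item[(i)] Suppose that $k_n=O(n^{\gamma_2})$. Then $\wh\theta_2$ is $(k_n)$-regular at $P$ with limit $\Nor(0,V_2)$. The limit of every estimator that is $(k_n)$-regular at $P$ is the convolution of $\Nor(0,V_2)$ with a probability law.
\item[(ii)] Suppose that $k_n=O(n^{\gamma_1})$, that $k_n/n^{\gamma_2}$ is unbounded, and that (M) holds. Then $\wh\theta_1$ is $(k_n)$-regular at $P$ with limit $\Nor(0,V_1)$. The limit of every estimator that is $(k_n)$-regular at $P$ is the convolution of $\Nor(0,V_1)$ with a probability law.
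\item[(iii)] In all other cases, no estimator is $(k_n)$-regular at $P$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: attainment.} Let $k_n=O(n^{\gamma_j})$, and assume (M) if $j=1$. Take $P_n\to P$ and $\theta_n=\theta(P_n)$. By Propositions \ref{compare} and \ref{tune} and by (\ref{exponent}),
\[
\wh t_j=\frac1n\sum_it_j(Y_i)+o_p(n^{-1/2}),\qquad\wh\Omega_j=\Omega_j+o_p(1).
\]
In both cases $(k_n/n)^{1-2/q}=O(n^{-\gamma_1})$, and $\gamma_1\ge1/3$. Thus (\ref{expansion}) gives $\wt\theta-\theta_n=O_p(n^{-1/3})$.

There is a closed ball $\mathcal B\subset\Theta$ centred at $\theta_0$ such that $\eta_j(\theta)\ne\eta_j(\theta_0)$ at every other point of $\Theta_0\cap\mathcal B$. Otherwise a limit of normalized differences would be a unit vector $h\in\mathcal T$ with $D_jh=0$. Apply Proposition \ref{argmax} on $\mathcal B$ to $-\frac12$ times (\ref{gmm}), for which $A=\mathcal I_j$. Every minimizer $\check\theta$ of (\ref{gmm}) on $\Theta_0\cap\mathcal B$ then satisfies
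\[
\sqrt n(\check\theta-\theta_n)=V_jD_j^T\Omega_j^{-1}\frac1{\sqrt n}\sum_i\{t_j(Y_i)-\eta_j(\theta_n)\}+o_p(1)\tod\Nor(0,V_j),
\]
because $V_j\mathcal I_jV_j=V_j$. With probability tending to one, the ball of radius $n^{-1/4}$ about $\wt\theta$ contains $\check\theta$ and lies in $\mathcal B$. On that event $\wh\theta_j$ is itself a minimizer on $\Theta_0\cap\mathcal B$, so it has the same expansion.

\emph{Step 2: a family of laws in the model.} From here on, $T_n$ is $(k_n)$-regular at $P$ with limit $\Lambda$, and $S_n=\sqrt n(T_n-\theta_0)$. We drop the index $2$ from $t_2,\eta_2,D_2,\Omega_2$.

For large $c$, let $t^c$ be $t(y)1\{|y|\le c\}$ minus its $P$-mean, and put $\zeta=(E_P[t^ct^T])^{-1}t^c$. The function $\zeta$ is bounded and centred, and $E_P[t\zeta^T]$ is the identity. Its covariance $\Gamma$ is positive definite and tends to $\Omega^{-1}$ as $c\to\infty$. We keep $c$ fixed until the end of the proof. For small $v$,
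\[
dP^v=(1+v^T\zeta)\,dP
\]
is a probability law under which $t$ has mean $\eta(\theta_0)+v$.

Given $h\in\mathcal T$, the implicit function theorem provides $\theta_n\in\Theta_0$ with $\sqrt n(\theta_n-\theta_0)\to h$. Put $\Delta_n=\eta(\theta_n)-\eta(\theta_0)$, so that $\sqrt n\Delta_n\to Dh$. Suppose that numbers $\alpha_n\ge0$ and laws $\nu_n$ satisfy
\begin{equation}\label{hide}
\alpha_n\int W^{q/2}d\nu_n\to0,\qquad n\alpha_n/k_n\to0,
\end{equation}
and define
\begin{equation}\label{mixture}
v_n=\frac{\Delta_n+\alpha_n\eta(\theta_0)-\alpha_n\int t\,d\nu_n}{1-\alpha_n},\qquad
P_n=(1-\alpha_n)P^{v_n}+\alpha_n\nu_n .
\end{equation}
Then $v_n\to0$ and $E_{P_n}[t]=\eta(\theta_n)$. So, for large $n$, $P_n$ lies exactly in the model, with parameter $\theta_n$, and $P_n\to P$ in $\Pq$.

Draw a sample from $P_n$ together with its mixture labels. If at most $k_n$ observations come from $\nu_n$, replace them by independent draws from $P^{v_n}$; otherwise change nothing. This is a $k_n$-contamination. By Markov's inequality, its law is within $n\alpha_n/k_n$ of $(P^{v_n})^{\otimes n}$ in total variation. Regularity therefore implies
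\begin{equation}\label{key}
S_n-h\tod\Lambda\quad\text{under }(P^{v_n})^{\otimes n}.
\end{equation}
If (\ref{hide}) holds only along a subsequence, so does (\ref{key}), since we may take $P_n=P$ for the other $n$.

Suppose that $k_n/n^{\gamma_j}$ is unbounded, for $j=1$ or $j=2$. We then work along a subsequence on which it tends to infinity, and we choose
\[
a_n=\min\{\log n,(k_n/n^{\gamma_j})^{1/2}\},\qquad
\alpha_n=a_nn^{\gamma_j-1},\qquad\delta_n=\frac1{\sqrt n\,\alpha_n}.
\]
By (\ref{exponent}) and $\gamma_j<1/2$,
\begin{equation}\label{scales}
n\alpha_n/k_n\to0,\qquad\delta_n\to\infty,\qquad\alpha_n\delta_n^{q/j}=a_n^{1-q/j}\to0 .
\end{equation}

\emph{Step 3: no regular estimator if $k_n/n^{\gamma_1}$ is unbounded.} Use (\ref{scales}) with $j=1$, and fix $h\neq0$ in $\mathcal T$. Let $\nu_n^0=\Nor(0,\rho\delta_n^2I_m)$, and let $\nu_n^1$ be the normal law with
\[
\int t\,d\nu_n^1=\int t\,d\nu_n^0+\Delta_n/\alpha_n .
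\]
Since $\Delta_n/\alpha_n=O(\delta_n)$, the prescribed mean is $O(\delta_n)$. The prescribed covariance is $\rho\delta_n^2I_m+O(\delta_n^2)$, with a remainder that does not depend on $\rho$. So $\nu_n^1$ exists if the constant $\rho$ is large.

Both laws have $q$th moment $O(\delta_n^q)$, so both satisfy (\ref{hide}). In (\ref{mixture}), the choices $(\theta_0,\nu_n^0)$ and $(\theta_n,\nu_n^1)$ give the same $v_n$. By (\ref{key}), $S_n$ and $S_n-h$ converge to the same law under the same sequence of distributions. This is impossible.

\emph{Step 4: an identity for $\Lambda$.} Suppose that $k_n/n^{\gamma_2}$ is unbounded, and use (\ref{scales}) with $j=2$. For a positive definite $m\times m$ matrix $\Xi$, take $\nu_n=\Nor(0,\delta_n\Xi)$. Its $q$th moment is $O(\delta_n^{q/2})$, so (\ref{hide}) holds. Write $h=Nz$, $\xi=\vech\Xi$ and $x=(z,\xi)$, and define matrices $A$ and $B$ by
\[
Ax=DNz-\binom{0_m}{\xi},\qquad Bx=Nz .
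\]
Since $\sqrt n\,\alpha_n\to0$, (\ref{mixture}) gives $\sqrt n\,v_n\to Ax$. Thus the deleted tail acts as a nuisance parameter in the second moments, and it leaves the mean unchanged to order $n^{-1/2}$.

In case (i) we take instead $\alpha_n=0$, $x=z$, $A=DN$ and $B=N$. In either situation, (\ref{key}) holds with $h=Bx$ and $\sqrt n\,v_n\to Ax$ for all $x$ in a nonempty open set, along a subsequence that does not depend on $x$.

We finish with Bickel's characteristic function proof of the convolution theorem (see Bickel et al., 1993). Under $P^{\otimes n}$, the pair formed by $S_n$ and $Z_n=n^{-1/2}\sum_i\zeta(Y_i)$ is tight. Along a further subsequence it converges to a pair $(S,Z)$ with $S\sim\Lambda$ and $Z\sim\Nor(0,\Gamma)$. Put $\Upsilon=A^T\Gamma A$. As $\zeta$ is bounded, the log-likelihood ratio is
\[
\sum_i\log\{1+v_n^T\zeta(Y_i)\}=x^TA^TZ_n-\tfrac12x^T\Upsilon x+o_p(1).
\]
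The limiting likelihood ratio has mean one. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $S_n$ under $(P^{v_n})^{\otimes n}$ is obtained by weighting with this ratio. If $\varphi$ is the characteristic function of $\Lambda$, (\ref{key}) becomes
\begin{equation}\label{cf}
E\exp\big(\mathrm i\,a^TS+x^TA^TZ-\tfrac12x^T\Upsilon x\big)=e^{\mathrm i\,a^TBx}\varphi(a),\qquad a\in\mathbb R^d .
\end{equation}
Both sides are entire in $x$, and they agree on a nonempty open set of real $x$. Hence (\ref{cf}) holds for all complex $x$. In particular, the requirement that $\Xi$ be positive definite has disappeared.

\emph{Step 5: conclusion.} Suppose that $k_n/n^{\gamma_2}$ is unbounded and that (M) fails. Choose $z\ne0$ with $D_1Nz=0$, and then $\xi$ with $Ax=0$. Equation (\ref{cf}) gives $\varphi(a)=e^{\mathrm i\,a^TNz}\varphi(a)$ for all $a$, which is impossible near $a=0$. Together with Step 3, this proves (iii).

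In cases (i) and (ii), $A$ has full column rank. Put $V=B\Upsilon^{-1}B^T$ and insert $x=-\mathrm i\,\Upsilon^{-1}B^Ta$ in (\ref{cf}). The result is
\[
\varphi(a)e^{a^TVa/2}=E\exp\{\mathrm i\,a^T(S-B\Upsilon^{-1}A^TZ)\},
\]
so the left side is a characteristic function. Now let $c\to\infty$. Then $V\to V_\infty=B(A^T\Omega^{-1}A)^{-1}B^T$. By L\'evy's continuity theorem, $\varphi(a)e^{a^TV_\infty a/2}$ is also a characteristic function. Hence $\Lambda$ is the convolution of $\Nor(0,V_\infty)$ with a probability law.

In case (i), $V_\infty=V_2$ by definition. In case (ii), the $z$-block of $(A^T\Omega^{-1}A)^{-1}$ is the inverse of a Schur complement, whose quadratic form is
\[
\min_\xi\,(Ax)^T\Omega^{-1}(Ax)=(D_1Nz)^T\Omega_1^{-1}(D_1Nz).
\]
The equality holds because $\Omega_1$ is the leading $m\times m$ block of $\Omega$. Therefore $V_\infty=N(N^T\mathcal I_1N)^{-1}N^T=V_1$.
\end{proof}

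Next we remove the assumption of local uniformity. The tool is the classical category argument of Osgood; Putter and van Zwet (1996) use category in a related way for resampling.

\begin{corollary}\label{baire}
Let $\mathcal U\subset\Pq^\circ$ be open and nonempty. Suppose that for each fixed $P\in\mathcal U$ there is a law $\Lambda_P$ such that $\sqrt n\{T_n-\theta(P)\}\tod\Lambda_P$ under every $k_n$-contamination of a sample from $P$. Then $T_n$ is $(k_n)$-regular at every point of a dense $G_\delta$ subset of $\mathcal U$, and the bounds of Theorem \ref{main} apply to $\Lambda_P$ there. In particular, $k_n=O(n^{\gamma_1})$.
\end{corollary}

\begin{proof}
Let $\Lambda_n(P,\kappa)$ be the law of $\sqrt n\{T_n-\theta(P)\}$ under the contaminating kernel $\kappa$, and let $\varrho$ metrize weak convergence. For fixed $n$ and $\kappa$, this law is continuous in $P$. Let $\mathcal F_{l,i}$ be the set of $P\in\mathcal U$ such that
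\[
\varrho\big(\Lambda_n(P,\kappa),\Lambda_{n'}(P,\kappa')\big)\le1/i
\]
for all $n,n'\ge l$ and all admissible $\kappa,\kappa'$. These sets are closed in $\mathcal U$. The hypothesis says that $\sup_\kappa\varrho(\Lambda_n(P,\kappa),\Lambda_P)\to0$, so for each $i$ they cover $\mathcal U$. Since $\Pq$ is complete, Baire's theorem shows that $\bigcap_i\bigcup_l\operatorname{int}\mathcal F_{l,i}$ is a dense $G_\delta$ subset of $\mathcal U$.

Take $P$ in this set and $P_n\to P$. Given $i$, choose $l$ with $P\in\operatorname{int}\mathcal F_{l,i}$. For large $n$ and every $\kappa$,
\[
\varrho\big(\Lambda_n(P_n,\kappa),\Lambda_P\big)\le\frac2i+\varrho\big(\Lambda_l(P_n,\mathrm{id}),\Lambda_l(P,\mathrm{id})\big).
\]
The last term tends to zero and $i$ is arbitrary, so $T_n$ is regular at $P$.
\end{proof}

\begin{remark}
At $P=\Phi$ the score $u$ is centred and affine in $t_2$, and $E[t_2u^T]=D_2$. Hence $\mathcal I_2=K=J$, and $\wt\theta$ is itself efficient there in case (i). By (\ref{J}),
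\[
h^T(\mathcal I_2-\mathcal I_1)h=\tfrac12\trace\{(\Sigma^{-1}\dot\Sigma_h)^2\}.
\]
So information is strictly lost at the first threshold whenever $\dot\Sigma_h\ne0$ for some $h\in\mathcal T$. In such a model, no estimator satisfies the final assertion of Theorem \ref{normal} for a wider range of $k_n$.
\end{remark}

\begin{example}\label{uni}
Let $m=d=1$, $r=0$ and $\Sigma=\sigma^2$. Put $Z=(Y-\mu)/\sigma$ and $\kappa_j=E_P[Z^j]$. The vector $(Z,Z^2)$ is an invertible affine function of $t_2$, and the derivative of its mean is $(\mu',2\sigma')/\sigma$. This gives
\[
\mathcal I_1=\frac{\mu'^2}{\sigma^2},\qquad
\mathcal I_2=\mathcal I_1+\frac{(2\sigma'-\kappa_3\mu')^2}{\sigma^2(\kappa_4-1-\kappa_3^2)} .
\]
For $\mu=\sigma=\theta>0$ and $P=\Phi$, the bound jumps from $\theta^2/3$ to $\theta^2$. With $q=8$ it is $\theta^2/3$ for $k_n=O(n^{1/3})$, and then $\theta^2$ as long as $k_n=O(n^{3/7})$. With $q=4$, the bound $\theta^2/3$ is lost as soon as $k_n$ is unbounded.
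\end{example}

\section{Rao-type tests based on the RMDPDGE of higher order}

Consider the composite hypothesis $H_0:g(\theta)=0_r$ with $r\ge1$. We keep the form of statistic suggested by Felipe et al.\ (2023), but we use the score of order $L$ and estimate its covariance. Let $J(\theta)$ be the normal Fisher information at $\theta$.

\begin{definition}
Put $U_n=\nabla H_n^{\wh\tau,L}(\wt\theta)$, $Q_n=J(\wt\theta)^{-1}G(\wt\theta)$ and
\[
\wh K=\frac1n\sum_iw_i\,u(X_i,\wt\theta)u(X_i,\wt\theta)^T .
\]
The Rao-type statistic of order $L$ is
\[
R_n=n\,U_n^TQ_n(Q_n^T\wh KQ_n)^{-1}Q_n^TU_n ,
\]
with $R_n=0$ if an inverse does not exist.
\end{definition}

\begin{theorem}
Suppose that $D_2$ has rank $d$, $L>q/2$ and $1\le k_n=O(n^{\gamma_2})$. Then $R_n\tod\chi_r^2$ for every $P_n\to P$ in $\Pq$ and every $k_n$-contamination of a sample from $P_n$.
\end{theorem}

\begin{proof}
For $h\ne0$, $h^Tu$ is a nonconstant polynomial of degree at most two. Hence $J$ and $K$ are positive definite. The entries of $uu^T$ are polynomials of degree at most four whose coefficients are continuous in $\theta$. Propositions \ref{compare} and \ref{tune} therefore give $\wh K=K+o_p(1)$.

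Put $\bar u=n^{-1}\sum_iu(Y_i,\theta_n)$. By (\ref{expansion}), (\ref{score}) and the uniform convergence of the Hessian, $U_n=\bar u-JJ^*\bar u+o_p(n^{-1/2})$. Since $G^TJ^*=0$,
\[
\sqrt n\,Q_n^TU_n=G^TJ^{-1}\sqrt n\,\bar u+o_p(1)\tod\Nor(0,G^TJ^{-1}KJ^{-1}G).
\]
The limit covariance is nonsingular, and $Q_n^T\wh KQ_n$ converges to it in probability.
\end{proof}

\subsection{The estimator of order one for univariate distributions}

We now check the condition of Theorem \ref{orderone} in two models with $r=0$. As before, $Z=(Y-\mu)/\sigma$.

\subsubsection{Exponential model}

Let $\mu=\sigma=\theta>0$, and let $P$ be exponential with mean $\theta_0$. Then $u=(Z^2+Z-1)/\theta_0$. Put
\[
b_j(\tau)=E[Z^je^{-\tau Z^2/2}]=\int_{-1}^\infty z^je^{-1-z-\tau z^2/2}dz .
\]
We have $\tau\beta(\tau)=\theta_0^{-1}(2\pi\theta_0^2)^{-\tau/2}b(\tau)$, where $b=b_2+b_1-b_0+\tau(1+\tau)^{-3/2}$. Integration by parts gives $b_0+\tau b_1=e^{-\tau/2}$ and $b_1+\tau b_2=b_0-e^{-\tau/2}$. Consequently
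\[
b(\tau)=(1-\tau)b_2(\tau)-e^{-\tau/2}+\tau(1+\tau)^{-3/2}.
\]
The same relations, with $b_0(1)=e^{-1/2}\sqrt{\pi/2}$, give $b_2(1)=2e^{-1/2}(\sqrt{\pi/2}-1)<1/3$. On $[0,1]$, convexity yields
\[
b_2(\tau)\le1-\frac{2\tau}3,\qquad(1+\tau)^{-3/2}\le1-\frac{3\tau}5,\qquad e^{-\tau/2}\ge1-\frac\tau2 .
\]
Hence $b(\tau)\le-\tau/6+\tau^2/15\le-\tau/10$, and $\beta<0$ on all of $[0,1]$.

By Theorem \ref{orderone}, the estimator of order one is inconsistent for every fixed $\tau\in(0,1]$. Applying that proof along a convergent subsequence shows that no deterministic sequence in $[0,1]$ gives a limit law common to all $1$-contaminations.

For fixed $\tau\in(0,1]$ the score also has nonzero mean. So the general Rao-type statistic of Felipe et al.\ for a simple hypothesis tends to infinity under the null. This is consistent with the empirical sizes of up to $0.64$, at nominal level $0.05$, in their Table 2.

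In contrast, $E[Z^3]=2$ and $E[Z^4]=9$ give $J=3/\theta_0^2$ and $K=13/\theta_0^2$. For $k_n=O(n^{\gamma_2})$, the estimator $\wt\theta$ is therefore asymptotically normal with variance $13\theta_0^2/9$. By Example \ref{uni}, $\wh\theta_2$ has asymptotic variance $\theta_0^2$, which is that of the exponential maximum likelihood estimator on clean data.

\subsubsection{Location-scale model}

Let $\theta=(\mu,\sigma)$. For $\tau>0$, the equation $\beta(\tau)=0$ says that $E[Ze^{-\tau Z^2/2}]$ and $E[(Z^2-1)e^{-\tau Z^2/2}]$ take their normal values. Suppose that this holds for uncountably many $\tau$. By analyticity it then holds for all $\tau>0$.

The second identity says that $f(\tau)=E[e^{-\tau Z^2/2}]-(1+\tau)^{-1/2}$ solves $2f'+f=0$. As $f(0+)=0$, we get $f=0$ and $Z^2\sim\chi_1^2$. The first identity and the uniqueness of Laplace transforms give $E[Z\mid Z^2]=0$, so $Z$ is symmetric. Thus $P$ is normal.

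It follows that for every non-normal $P\in\Pq^\circ$ in this model, (\ref{source}) fails for all but countably many $\tau\in(0,1]$.

\section{Conclusions}

The limit law (\ref{source}) does not extend to the model (\ref{model}). Once the DPD is extrapolated in its tuning parameter, a law of the same form holds for non-normal populations, locally uniformly and in the presence of $O(n^{\gamma_2})$ arbitrary outliers. It also yields Rao-type tests for composite hypotheses. With more outliers, the information in the covariance structure is lost entirely. The information in the mean survives intact up to $O(n^{\gamma_1})$ outliers, and regular estimation is impossible beyond that order.

The results are asymptotic. They concern the whole parameter vector, in fixed dimension and on a compact parameter set. The estimators require an upper bound on the number of outliers and are not affine equivariant. We have not studied their behaviour in small samples.

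\section{Appendix}

Below, $c$ and $C$ denote positive constants that depend only on $L$ and the model.

\subsection{Appendix A (Proof of Proposition \ref{compare})}

Put $v(x)=1-(1-e^{\tau x})^L=\sum_jc_je^{j\tau x}$ and $\rho(x)=\int_0^xv=\sum_jc_j(e^{j\tau x}-1)/(j\tau)$. From (\ref{Hn}),
\[
M_\tau=\rho(\ell)+e_\tau(\theta),\qquad e_\tau(\theta)=\sum_{j=1}^Lc_j\psi(j\tau,\theta),
\]
where
\[
\psi(x,\theta)=\frac{1-(1+x)^{-m/2}\det(2\pi\Sigma(\theta))^{-x/2}}{1+x}.
\]
Since $\psi(0,\theta)=0$, the function $e_\tau$ is, up to sign, the $L$th forward difference of $\psi(\cdot,\theta)$ at $0$ with step $\tau$. The derivatives $\partial_x^L\nabla^j\psi$ with $j\le2$ are bounded on $[0,L]\times\Theta$. Hence $|\nabla^je_\tau|\le C\tau^L$. As $W\ge1\ge\tau$, this is within both bounds in (\ref{pointwise}).

By (A1), $\ell\le C-cW$ and $|\nabla^j\ell|\le CW$ for $j\le2$. Write $\omega=\min(1,\tau W)$. Then $e^{\tau\ell}\le Ce^{-c\tau W}$ and $|1-e^{\tau\ell}|\le C\omega$, so
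\begin{equation}\label{v}
|1-v(\ell)|\le C\omega^L,\qquad|v(\ell)|\le Ce^{-c\tau W},\qquad|v'(\ell)|\le C\tau\omega^{L-1}e^{-c\tau W}.
\end{equation}

For $j=0$ we have $|\rho(\ell)|\le C/\tau$. Since $|1-v|$ increases with the distance from $0$ on each half-line, also $|\rho(\ell)-\ell|\le|\ell|\,|1-v(\ell)|\le CW\omega^L$. For $j=1,2$ we use
\[
\nabla\rho(\ell)=v(\ell)u,\qquad\nabla^2\rho(\ell)=v(\ell)\nabla^2\ell+v'(\ell)uu^T .
\]
By (\ref{v}), $|v(\ell)\nabla^j\ell|\le CWe^{-c\tau W}\le C/\tau$ and $|\{1-v(\ell)\}\nabla^j\ell|\le CW\omega^L$. The remaining term satisfies
\[
|v'(\ell)uu^T|\le C\tau W^2\omega^{L-1}e^{-c\tau W}\le C\min(1/\tau,W\omega^L),
\]
because $x^2e^{-cx}\le C$ and $xe^{-cx}\le C\min(1,x)$ for $x\ge0$. This proves the second bound in (\ref{pointwise}) and the bound by $C/\tau$. The bound by $CW$ follows from the second bound.

For a monomial of degree at most $s$ we have $|p|\le W^{s/2}$. Since $w_\tau=v(\ell)$, (\ref{v}) gives $|w_\tau p|\le C\tau^{-s/2}$ and $|(1-w_\tau)p|\le CW^{s/2}\omega^L$.

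Each sample inequality now follows in two steps. First restore the at most $k$ altered observations, using the bounds that do not depend on $y$. Then apply the bounds containing $\omega^L$ to the $Y_i$.

\subsection{Appendix B (Proof of Proposition \ref{tune})}

Put $k=k_n$, $\varepsilon=k/n$, $p=q/2$ and $S(\tau)=\sum_i\min(1,\tau W_i)^L$. The summands lie in $[0,1]$, so (\ref{tuning}) gives
\begin{equation}\label{S}
k\le S(\wh\tau)\le3k .
\end{equation}

Fix $a>0$ and let $\tau_n=a\varepsilon^{1/p}$, which tends to zero. Since $\min(1,x)^L\le x^p\min(1,x)^{L-p}$, Markov's inequality gives
\[
\Pr(\wh\tau\le\tau_n)\le\Pr\{S(\tau_n)\ge k\}\le a^pE_{P_n}\big[W^p\min(1,\tau_nW)^{L-p}\big].
\]
The right side tends to zero, because $L>p$ and $W^p$ is uniformly integrable. As $a$ is arbitrary, $1/\wh\tau=o_p(\varepsilon^{-2/q})$. Hence
\[
\varepsilon\,\wh\tau^{-s/2}=o_p(\varepsilon^{1-s/q}).
\]
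This bounds the second term of $\mathcal E_s(\wh\tau)$. By (\ref{S}), the indices with $\wh\tau W_i\le1$ contribute at most $3\varepsilon\wh\tau^{-s/2}$ to the first term.

The other indices form a set $I$ with at most $3k$ elements, again by (\ref{S}). H\"older's inequality gives
\[
\frac1n\sum_{i\in I}W_i^{s/2}\le(3\varepsilon)^{1-s/q}\Big(\frac1n\sum_{i\in I}W_i^p\Big)^{s/q}.
\]
For every $b>0$, the average in parentheses is at most $3\varepsilon b+n^{-1}\sum_iW_i^p1\{W_i^p>b\}$. Letting $n\to\infty$ and then $b\to\infty$, uniform integrability shows that it is $o_p(1)$. This completes the proof.

\subsection{Appendix C (Proof of Proposition \ref{argmax})}

Compactness, uniform convergence and uniqueness of the maximizer of $F$ imply $\check\theta\to\theta_0$ in probability. So, with probability tending to one, the segment from $\theta_n$ to $\check\theta$ is interior to $\Theta$. Let $N_n=\Pi(\check\theta)N$, where $\Pi(\theta)$ is the orthogonal projector on $\ker G(\theta)^T$. Then $N_n\to N$ in probability, and the Lagrange condition gives $N_n^T\nabla F_n(\check\theta)=0$.

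Let $A_n$ and $G_n$ be the averages of $-\nabla^2F_n$ and $G$ along the segment. They converge in probability to $A$ and $G$. Since $g(\check\theta)=g(\theta_n)=0$,
\[
\begin{pmatrix}N_n^TA_n\\ G_n^T\end{pmatrix}(\check\theta-\theta_n)
=\begin{pmatrix}N_n^T\\0\end{pmatrix}\nabla F_n(\theta_n).
\]
For each $x$, the limit system $N^TAh=N^Tx$, $G^Th=0$ has the unique solution $h=A^*x$. Its square matrix is therefore invertible, and continuity of matrix inversion proves the result. The argument is unchanged when $\Theta$ is replaced by a closed ball centred at $\theta_0$.

\end{document}
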